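\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\G}{\mathbb G}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Regret for Byzantine-Resilient Decentralized\\ Multi-Armed Bandits on Every Directed Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents on an unknown directed graph play a common multi-armed bandit, and each of them may have up to $f$ Byzantine neighbors. Zhu, Koppel, Velasquez and Liu gave a regret bound that improves on that of single-agent UCB1, by a factor of at most four, when every agent has at least $3f+1$ neighbors. We determine the optimal coefficient of $\log T$ in the network regret, for every graph and for general bounded rewards, when agents learn of their neighbors only through messages. The coefficient is given by a fractional covering program on the subgraph of normal agents. One algorithm attains it on all networks and against all attacks, with no knowledge of the graph and with one broadcast bit per arm per round. A variant has a finite-time bound in which an agent with $d\ge 2f+1$ neighbors divides the optimal single-agent coefficient by at least $d+1-2f$. On some graphs of degree $2f+1$ the gain is linear in the size of the network. Cooperation lowers the optimal coefficient if and only if some normal agent has at least $f+1$ normal neighbors. The per-agent bound extends to time-varying random graphs.
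\end{abstract}

\section{Introduction}

The regret of a single agent in a stochastic multi-armed bandit is well understood. The UCB1 rule has regret $O(\log T)$ at every horizon $T$ \cite{auer}, and the best possible coefficient of $\log T$ is known for each instance \cite{lai,burnetas,honda}. Agents who trust each other can divide this cost among themselves \cite{martinez,wang}.

Less is known when some agents are Byzantine and may tell each neighbor whatever they like. Zhu, Koppel, Velasquez and Liu \cite{zhu} studied directed graphs in which every agent has at most $f$ Byzantine neighbors. In their main bound, an arm with gap $\Delta_k$ contributes $8g\log T/\Delta_k$, where $g\in(1/4,1]$ depends on how many reports survive a filter. They deduce that the network improves on the UCB1 bound when all agents have at least $3f+1$ neighbors. They also state a lower bound of order $\log T/(d+1-2f)$ for an agent with $d\ge2f$ neighbors. Hu, Wang and Chen \cite{hu} later obtained a bound that decreases with the neighborhood size but grows as $\log^2T$, and left the gap to that lower bound open. This leads to the following question.
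\begin{center}
\emph{What is the least regret that a given network can guarantee against Byzantine agents,\\ and can it be attained without knowing the network?}
\end{center}

We answer both parts to first order in $\log T$. Specifically, we:
\begin{itemize}[leftmargin=.2in]
\item prove a lower bound on the network regret in terms of a covering program (Theorem~\ref{thm:lower});
\item construct one algorithm that matches it, including the constant, on every directed graph (Theorem~\ref{thm:upper}), which is our main result;
\item give a finite-time bound for each agent, with a speedup that is at least $d+1-2f$ and can be far larger than the degree, while retaining the UCB1 bound at every horizon (Theorem~\ref{thm:agent});
\item replace the $3f+1$ condition by a necessary and sufficient one (Theorem~\ref{thm:network}), and improve the additive $O(1)$ gain of \cite{zhu} on random graphs to a multiplicative gain (Theorem~\ref{thm:random}).
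\end{itemize}

Appendix~\ref{app:related} discusses earlier work and the origin of the tools we use.

\section{Multi-agent Multi-armed Bandits}\label{sec:problem}

The agents $1,\dots,N$, with $N\ge2$, are the vertices of a directed graph $\G$ without loops. Agent $j$ is a \emph{neighbor} of $i$, written $j\in\cN_i$, if there is an arc from $j$ to $i$. The agents are divided into a set $\cH$ of normal agents and a set $\cF$ of Byzantine agents, and $|\cN_i\cap\cF|\le f$ for all $i$.

There are $M\ge2$ arms. The $n$th pull of arm $k$ by agent $i$ yields $X_{i,k}(n)\in[0,1]$ with law $\nu_{i,k}$, and all these variables are independent. As in \cite{zhu}, the law may depend on $i$ but its mean $\mu_k$ does not. We assume that all means are less than $1$, so that the divergences below are finite. In the analysis arm $1$ is optimal, ties being allowed, and $\Delta_k=\mu_1-\mu_k$. We write $\bar X_{i,k}(n)$ and $\hat\nu_{i,k}(n)$ for the mean and the empirical law of the first $n$ rewards.

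At time $0$ each normal agent pulls every arm once. In each round $t\ge1$ it pulls one arm and broadcasts a message along its outgoing arcs. It knows $f$, $M$, $t$ and its own label, and it sees the sender of each message it receives. It has no other knowledge of the network or the horizon. Byzantine agents may collude and may observe the whole past. They can send different messages on different arcs, or send nothing.

Let $n_{i,k}(t)$ count the pulls of $k$ by $i$ up to the end of round $t$, including the initial one. The individual and network regrets are
\[
R_i(T)=\sum_k\Delta_k\,\E\, n_{i,k}(T),\qquad R(T)=\sum_{i\in\cH}R_i(T).
\]
An algorithm is \emph{consistent} if $R_i(T)=o(T^a)$ for every $a>0$ and $i\in\cH$, whatever the network, the reward laws and the Byzantine strategy.

The statistical difficulty of an arm is measured by
\begin{equation}\label{eq:K}
K(\nu,\theta)=\max_{0\le\lambda\le1}\E_{X\sim\nu}\log g(\lambda,\theta,X),\qquad
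g(\lambda,\theta,x)=1-\lambda+\lambda\frac{1-x}{1-\theta},\qquad 0\le\theta<1 .
\end{equation}
For $0<\theta<1$, $K(\nu,\theta)$ equals the infimum of $\KL(\nu,\nu')$ over laws $\nu'$ on $[0,1]$ with mean greater than $\theta$ \cite{honda,garivier}. Put $K_{i,k}=K(\nu_{i,k},\mu_1)$, which is at least $2\Delta_k^2$. For an agent acting alone, the optimal coefficient of $\log T$ is \cite{burnetas,honda}
\[
c_i=\sum_{k:\Delta_k>0}\frac{\Delta_k}{K_{i,k}}.
\]

The graph enters through one notion. A nonempty set $S\subseteq\cH$ is \emph{closed} if each of its members has at most $f$ neighbors in $\cH\setminus S$. The members of a closed set cannot rule out that all the other normal agents are Byzantine. Since $\cH$ is closed, we may define
\begin{align*}
s_i&=\min\{|S|: S\text{ is closed and } i\in S\},\\
\LP(w)&=\min\Big\{\sum_{j\in\cH}w_jx_j:\ x\in[0,1]^{\cH},\ \sum_{j\in S}x_j\ge1\text{ for every closed }S\Big\},
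\end{align*}
where $w$ is a vector of positive costs. The optimal coefficient of the network will be
\begin{equation}\label{eq:cstar}
c^\star=\sum_{k:\Delta_k>0}\Delta_kL_k,\qquad L_k=\LP\big((1/K_{j,k})_{j\in\cH}\big).
\end{equation}
A closed set containing $i$ contains all but at most $f$ of the normal neighbors of $i$. Hence
\begin{equation}\label{eq:degree}
s_i\ge|\cN_i\cap\cH|+1-f\ge|\cN_i|+1-2f .
\end{equation}
The vector $x_j=1/s_j$ is feasible, because $s_j\le|S|$ for all members $j$ of a closed set $S$. Hence
\begin{equation}\label{eq:feasible}
c^\star\le\sum_{i\in\cH}c_i/s_i.
\end{equation}

In the following examples all agents have the same reward laws, and $c$ is the common value of the $c_i$.

\begin{example}[Complete Graphs]\label{ex:complete}
If $\G$ is complete and $|\cH|>f$, the closed sets are the subsets of $\cH$ with at least $|\cH|-f$ members. Averaging the constraints shows that the uniform vector is optimal, so $c^\star=c\,|\cH|/(|\cH|-f)$.
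\end{example}

\begin{example}[Sparse Rings]\label{ex:ring}
Let $N\ge2f+2$ and $\cN_i=\{i-1,\dots,i-2f-1\}$ modulo $N$. A member of a closed set has at most $2f$ neighbors outside the set, so it has one inside. Consecutive members are therefore at most $2f+1$ apart, and $s_i\ge N/(2f+1)$. Thus $c^\star\le(2f+1)c$, however large the network is.
\end{example}

\begin{example}[Hubs]
Let $\cF=\emptyset$. Suppose that $f+1$ hubs have no neighbors and are the only neighbors of all other agents. Each hub is closed by itself and every closed set contains a hub, so $c^\star=(f+1)c$. The other agents have $s_i=f+2$, so \eqref{eq:feasible} can be far from tight.
\end{example}

\section{Byzantine-Resilient UCB with Shared Exploration}\label{sec:algorithm}

Our agents never exchange rewards or estimates. Each tests arms on its own data, and messages serve only to divide the work. We describe these two components first.

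\textbf{(i) Private Tests.} For $u\ge0$, define a lower confidence bound on the best mean by
\[
\theta_i(t,u)=\max\bigg\{0,\ \max_{a}\ \max_{n\le n_{i,a}(t)}\bigg(\bar X_{i,a}(n)-\sqrt{\frac{u+\log(Mn(n+1))}{2n}}\bigg)\bigg\}.
\]
Agent $i$ \emph{rejects arm $k$ at level $u$ at time $t$} if
\begin{equation}\label{eq:reject}
nK\big(\hat\nu_{i,k}(n),\theta_i(t,u)\big)-\log(n+1)\ge u\quad\text{for some }n\le n_{i,k}(t).
\end{equation}
Since $K$ is nondecreasing in $\theta$, a rejection remains valid at later times and at lower levels. An optimal arm is rejected at level $u$ with probability at most $2e^{-u}$, and different agents use independent data. It will thus be safe to set an arm aside once the levels of the normal agents add up to slightly more than $\log t$.

\textbf{(ii) Sharing Rules.} The required total grows slowly, and its increments are divided one at a time. An agent is \emph{funded} if it has enough unused evidence to cover the next increment alone. A \emph{sharing rule} is a message-passing protocol that gives each funded normal agent a share in $[0,1]$. Unfunded agents send only zeros and have share $0$. The rule is \emph{sound} if, for every Byzantine strategy,
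\begin{equation}\label{eq:sound}
\text{some normal agent is funded}\quad\Longrightarrow\quad\text{the shares of the normal agents sum to at least }1.
\end{equation}
Under a sound rule, a funded agent knows that normal agents have covered the increment, even if it does not know which ones.

We now state the algorithm. Put $t_0=0$ and $t_r=8^r$ for $r\ge1$. Epoch $r$ consists of rounds $t_{r-1}+1,\dots,t_r$. The increment and the required total are
\[
\gamma_r=\log8+\frac2{\sqrt r}<5,\qquad b_r=\Big(1+\frac1r\Big)\Big(\log(2r^28^{r+1})+\pi\sqrt r\Big).
\]

\textbf{Initialization:} For each arm $k$, agent $i$ sets its \emph{spent evidence} to $u_{i,k}(0)=\log(2i^2)$ and its \emph{credit} to $z_{i,k}(0)=0$. No arm is retired in epoch $1$.

In epoch $r$, the next two activities run concurrently.

\textbf{Sharing:} Agent $i$ is funded for arm $k$ if it rejects $k$ at level $u_{i,k}(r-1)+5$ at time $t_{r-1}$. The agents run a sharing rule separately for each arm, and $i$ obtains a share $x_{i,k}(r)$.

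\textbf{Decision Making:} The \emph{target} for arm $k$ is $v_{i,k}(r)=u_{i,k}(r-1)+10+\sqrt r$. Arm $k$ is \emph{awake} in round $t$ if $i$ has not retired it for this epoch, or if $i$ does not reject it at level $v_{i,k}(r)$ at time $t-1$. If no arm qualifies, all arms are awake. The agent pulls an awake arm with the largest index
\[
\bar X_{i,k}\big(n_{i,k}(t-1)\big)+\sqrt{2\log t/n_{i,k}(t-1)} .
\]

\textbf{Updating:} At the end of the epoch,
\[
u_{i,k}(r)=u_{i,k}(r-1)+\gamma_rx_{i,k}(r),\qquad
z_{i,k}(r)=z_{i,k}(r-1)+\gamma_r\mathbf 1\{i\text{ was funded for }k\}.
\]
Agent $i$ retires arm $k$ for epoch $r+1$ if and only if $z_{i,k}(r)\ge b_r$.

We use two sharing rules, each described for one arm in epoch $r$. In both, an agent broadcasts one bit per round, and a missing or malformed bit is read as $0$. We write $[m]=\{1,\dots,m\}$.

\textbf{Price Rule.} This rule minimizes the total cost. Set
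\[
m=\lceil r/8\rceil,\qquad J=2^r,\qquad B=2^{r/2},\qquad \bar Q=rB+1 .
\]
A funded agent with label greater than $m$ sends only zeros and takes share $1$. A funded agent $j\le m$ estimates its cost per unit of evidence by
\begin{equation}\label{eq:cost}
w_j=\min\Big\{r,\ 1/K\big(\hat\nu_{j,k}(n_{j,k}(t_{r-1})),\theta_j(t_{r-1},r)\big)\Big\}\in(0,r].
\end{equation}
In the first round it sends $1$ and records the set $\cN_j'$ of neighbors that do the same. It then \emph{holds} every set $S\subseteq[m]$ with $j\in S$ and $|\cN_j'\setminus S|\le f$, and opens a queue $Q_j^S=0$ for it. It repeats the following step $J$ times.
\begin{enumerate}[label=\Alph*.,leftmargin=.3in]
\item Put $y_j=1$ if the price $p_j=\sum_{S\text{ held}}Q_j^S$ is at least $Bw_j$, and $y_j=0$ otherwise.
\item Each $S\subseteq[m]$ is allotted $m+1$ exchanges, in a fixed order. If $j$ holds $S$, it starts with $P_j^S=\{j\}$ if $y_j=1$, and with $P_j^S=\emptyset$ otherwise. In each of the first $m$ exchanges it broadcasts $P_j^S$ and adds to it the sets received from $\cN_j'\cap S$. In the last exchange it broadcasts $P_j^S$ again. Unless every agent in $\cN_j'\cap S$ sends exactly this set, $j$ \emph{drops} $S$ for the rest of the epoch. An agent that does not hold $S$ sends no set in these exchanges.
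\item For each $S$ still held, replace $Q_j^S$ by $\max\{0,Q_j^S+1-|P_j^S|\}$.
\end{enumerate}
The share of $j$ is $\min\{1,(J-\bar Q)^{-1}\sum_{\text{steps}}y_j\}$.

An exchange takes $m+1$ rounds, one to signal that a set is being sent and $m$ to encode it. The rule thus uses $1+2^{r+m}(m+1)^2$ rounds. For $r$ at least an absolute constant $r_*$, it fits in the epoch and $J\ge2\bar Q$. For $r<r_*$, every funded agent simply takes share $1$.

\textbf{Census Rule.} This rule spreads the cost. For each $\ell=2,\dots,r$, put $m_\ell=\lfloor2^{r/\ell}\rfloor$. For each tuple $\sigma\in[m_\ell]^{\ell-1}$, the funded agents run a \emph{trial of order $\ell$} lasting $2^r$ rounds. A funded agent starts the trial \emph{on} if its label is at most $m_\ell$ and does not occur in $\sigma$. Otherwise it starts \emph{off}. Agents send $1$ exactly when they are on, and a funded agent turns on when it receives $1$ from $f+1$ neighbors in one round.

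Let $\ell_i$ be the largest $\ell$ such that $i$ is on at the end of every trial of order $\ell$, or $1$ if there is none. The share of a funded agent $i$ is $1/\ell_i$. The trials are run in a fixed order and take at most $r4^r$ rounds, so they fit in the epoch.

\begin{remark}[Communication Cost]
With either rule, an agent broadcasts $M$ bits per round. The algorithm of \cite{zhu} broadcasts $M$ real numbers and $M$ integers.
\end{remark}

\section{Optimal Regret in Presence of Byzantine Agents}\label{sec:result}

We start with matching bounds on the network regret.

\begin{theorem}[Lower Bound]\label{thm:lower}
Fix a consistent algorithm, a network and reward laws.
\begin{enumerate}[label=(\alph*)]
\item If the Byzantine agents are silent, then for every suboptimal arm $k$ and closed set $S$,
\begin{equation}\label{eq:lower}
\liminf_{T\to\infty}\frac1{\log T}\sum_{j\in S}K_{j,k}\,\E\, n_{j,k}(T)\ge1 .
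\end{equation}
Consequently, $\liminf_{T\to\infty}R(T)/\log T\ge c^\star$.
\item Suppose that each normal agent $i$ is also told $\cN_i$. For every suboptimal arm $k$ and $\eta\in(0,1)$, there is a Byzantine strategy under which \eqref{eq:lower} holds for all closed $S$ with right side $1-\eta$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Upper Bound]\label{thm:upper}
With the Price Rule, for every network, all reward laws and every Byzantine strategy,
\[
\limsup_{T\to\infty}\frac1{\log T}\sum_{j\in\cH}\E\, n_{j,k}(T)\le L_k\quad\text{whenever }\Delta_k>0,
\qquad\text{and hence}\qquad
\limsup_{T\to\infty}\frac{R(T)}{\log T}\le c^\star .
\]
\end{theorem}

So $c^\star$ is the least coefficient that a consistent algorithm can guarantee on the given network. An algorithm tailored to that network and those reward laws does no better, provided it remains consistent elsewhere.

\begin{remark}[Known Neighbor Lists]\label{rem:lists}
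Suppose that agents are told their neighbors in advance. Then Theorems~\ref{thm:lower}(b) and~\ref{thm:upper} still identify $L_k$ as the optimal worst-case coefficient for the pulls of each arm $k$. They identify $c^\star$ as the optimal regret coefficient if there is one suboptimal arm or if $\cF=\emptyset$. We do not claim this in the remaining cases, because the attack in Theorem~\ref{thm:lower}(b) depends on $k$.
\end{remark}

The next result concerns individual agents and finite horizons.

\begin{theorem}[Per-agent Outperformance]\label{thm:agent}
For every network, Byzantine strategy and $i\in\cH$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item With either rule and for all $T\ge1$,
\[
R_i(T)\le\sum_{k:\Delta_k>0}\bigg(\frac{8\log T}{\Delta_k}+\Big(1+\frac{\pi^2}3\Big)\Delta_k\bigg).
\]
\item With the Census Rule and for all $T\ge3$,
\begin{equation}\label{eq:finite}
R_i(T)\le\frac{c_i}{s_i}\log T+\sum_{k:\Delta_k>0}\frac C{\Delta_k}\bigg(\sqrt{\log T}+\log^2\frac{MN}{(1-\mu_1)\Delta_k}\bigg),
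\end{equation}
where $C$ is an absolute constant. With the Price Rule, \eqref{eq:finite} holds with $1$ in place of $s_i$.
\end{enumerate}
\end{theorem}

We can now say exactly when the network outperforms the best non-cooperative algorithm.

\begin{theorem}[Network Outperformance]\label{thm:network}
Suppose that some arm is suboptimal.
\begin{enumerate}[label=(\alph*)]
\item We have $c^\star<\sum_{i\in\cH}c_i$ if and only if some normal agent has at least $f+1$ normal neighbors.
\item If every normal agent has at least $d\ge2f+1$ neighbors, then $c^\star\le\sum_{i\in\cH}c_i/(d+1-2f)$. Equality can occur for each such $d$. With $2f$ neighbors per agent there may be no gain.
\item If all agents have the same reward laws, so that $c_i=c$, then the least coefficient that a consistent algorithm can guarantee for $\max_{i\in\cH}R_i(T)$ is $c/\min_is_i$. The Census Rule attains it.
\end{enumerate}
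\end{theorem}

Appendix~\ref{app:comparison} compares these bounds with earlier ones, and Appendix~\ref{app:analysis} contains the full proofs.

\textbf{Sketch of Proofs:} For the lower bound, we move to a second network in which the normal agents outside a closed set are Byzantine and imitate their former behavior. Only pulls made inside the set distinguish the two situations. For the upper bounds, soundness ensures that the best arm is rarely retired. A suboptimal arm is eventually retired in every epoch, and agent $j$ then pays about $1/K_{j,k}$ pulls per unit of spent evidence.

The main step is to show that the Price Rule is as cheap as the covering program, although no agent knows the constraints. Byzantine agents can make normal agents hold fictitious sets and disagree about queues. But a disagreement between adjacent holders causes a drop, and drops are few. Between drops, each connected group of normal holders of a set has a common queue and is itself closed. So every queue, even one for a fictitious set, enforces a constraint that the optimal solution already satisfies. A drift argument then bounds the cost.

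\subsection{Time-varying Random Graphs}

Let the graph in round $t$ be a random graph $\G(t)$, independent of the rewards and of the past. The set $\cF$ is fixed, and each agent has at most $f$ Byzantine neighbors in each $\G(t)$. The algorithm is unchanged.

\begin{theorem}[Per-agent Outperformance]\label{thm:random}
Let $i\in\cH$, let $s\ge1$ be an integer and let $p\in(0,1]$. Suppose that for each $t$ and each $S\subseteq\cH$ with $i\in S$ and $|S|<s$, the probability that $S$ is not closed in $\G(t)$ is at least $p$. Then the Census Rule satisfies Theorem~\ref{thm:agent}(a), and it satisfies \eqref{eq:finite} with $s$ in place of $s_i$ and $MN/p$ in place of $MN$.
\end{theorem}

By \eqref{eq:degree}, if agent $i$ has at least $d\ge2f+1$ neighbors with probability $p$ in each round, we may take $s=d+1-2f$. The speedup does not depend on $p$.

\section{Conclusion}

The optimal logarithmic regret against locally bounded Byzantine agents is given by a covering program over closed sets, and it can be attained without knowing the graph. Our optimality statements are first order in $\log T$. The Price Rule involves all agents only after about $8N$ epochs, and the lower-order terms in \eqref{eq:finite} are not divided by $s_i$. The optimal regret at short horizons is not determined here, nor are the cases left open in Remark~\ref{rem:lists}.

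\appendix

\section{Related Work}\label{app:related}

The closest works are \cite{zhu}, whose model we use, and \cite{hu}. In the Byzantine setting, both apply trimmed means to reports from immediate neighbors. Vial, Shakkottai and Srikant \cite{vial1,vial2} divide the arms among agents and block sources of poor recommendations. They need the normal agents to form a connected undirected graph, and the best arm to be assigned to one of them. Mitra, Adibi, Pappas and Hassani \cite{mitra} treat linear bandits with a trusted server. The loss of $2f$ sources to $f$ liars, visible in \eqref{eq:degree}, is familiar from Byzantine hypothesis testing \cite{ren}.

Several of our tools are borrowed. Closed sets are the sets that are not $(f+1)$-reachable in the normal subgraph, in the terminology of \cite{zhang,leblanc}. Each trial of the Census Rule is a run of certified propagation \cite{koo}. The lower bound combines change of measure \cite{lai,burnetas} with the simulation method of \cite{fischer}. Regret constants given by linear programs appear in \cite{graves,buccapatnam}. The test \eqref{eq:reject} uses the divergence of \cite{honda}, and its deviation bound follows the mixture argument of \cite{agrawal,cover}. Running UCB on a changing subset of arms is also the approach of \cite{chawla,vial1,vial2}. The queue analysis is a form of the drift-plus-penalty method \cite{neely}, and distributed covering without Byzantine agents is studied in \cite{awerbuch}. What we add is the reduction of the bandit problem to sound sharing, the two rules, and the proof that Byzantine agents cannot push the cost of the Price Rule above the optimum for the normal subgraph.

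\section{Comparison With Existing Literature}\label{app:comparison}

In \cite[Theorem 2]{zhu}, the coefficient of $\log T$ for arm $k$ exceeds $2/\Delta_k$ on every graph. In \eqref{eq:finite} it is $\Delta_k/(s_iK_{i,k})\le1/(2s_i\Delta_k)$, which is smaller by a factor of at least $4s_i$. Theorem~\ref{thm:agent}(a) retains the guarantee of \cite[Theorem 3]{zhu}. Theorem~\ref{thm:network} weakens the degree condition of \cite[Theorem 4]{zhu}, and its benchmark is the optimal single-agent regret rather than the UCB1 bound. For random graphs with $p<1$, the gain in \cite[Theorem 5]{zhu} is an additive $O(1)$.

The argument for the lower bound in \cite[Theorem 1]{zhu} counts the reports retained by a one-hop filter. Example~\ref{ex:ring} and Theorem~\ref{thm:agent} show that this bound, with a constant independent of the graph, does not extend to all algorithms.

The bound of \cite{hu} has leading term $\sum_k\log^2(NT)/((1-2\alpha)v_i\Delta_k)$. Here $\alpha$ bounds the fraction of Byzantine neighbors, and $v_i\le|\cN_i|+1$. Our upper bounds and their proofs are unchanged if each agent $i$ uses its own bound $f_i$. With $f_i=\lfloor\alpha|\cN_i|\rfloor$, \eqref{eq:degree} gives $s_i\ge(1-2\alpha)v_i$. Thus \eqref{eq:finite} removes the extra logarithm from the leading term. The algorithm of \cite{hu} communicates in fewer rounds, and its stated bound can be smaller at short horizons when neighborhoods are large.

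\section{Analysis}\label{app:analysis}

All constants implicit in $O(\cdot)$ are absolute. We use Hoeffding's inequality in its maximal form \cite{hoeffding}: the centered partial sums of $n$ independent $[0,1]$-valued variables reach $y\ge0$ with probability at most $e^{-2y^2/n}$.

The first two lemmas are deterministic. They concern one arm in epoch $r$. We let $\Phi$ be the set of funded normal agents and $x_j$ the share of $j$.

\begin{lemma}\label{le:price}
The Price Rule is sound. If $r\ge r_*$, $N\le m$ and $\Phi=\cH$, then for every Byzantine strategy,
\[
\sum_{j\in\cH}w_jx_j\le\LP(w)+O(r^42^{-r/4}).
\]
\end{lemma}

\begin{proof}
No queue of a normal agent exceeds $\bar Q$. Indeed, a queue grows by at most $1$ per step. If $Q_j^S\ge rB$, then $p_j\ge Bw_j$, so $j\in P_j^S$ and the queue does not grow.

\emph{Soundness.} Let $\Phi\ne\emptyset$. If $r<r_*$ or $\Phi\not\subseteq[m]$, some normal agent has share $1$. Otherwise, let $S$ be a strongly connected component of the subgraph induced by $\Phi$ that has no incoming arc from $\Phi\setminus S$. For $j\in S$, the set $\cN_j'\setminus S$ contains only Byzantine agents, so $j$ initially holds $S$.

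In the exchanges for $S$, its members listen only to each other. By strong connectivity, after $m$ exchanges each has $P_j^S=\{l\in S:y_l=1\}$. By induction on the steps, none of them drops $S$. Their final queue is at least $J-\sum_{\text{steps}}\sum_{l\in S}y_l$ and at most $\bar Q$. Hence their shares sum to at least $1$ before truncation at $1$, and therefore also after it.

\emph{Groups.} Now assume $r\ge r_*$, $N\le m$ and $\Phi=\cH$. Then $\cN_j'$ contains all normal neighbors of each normal agent $j$. There are at most $D=m2^m$ pairs $(j,S)$, and each is dropped at most once. Call a step \emph{quiet} if no normal agent drops a set in it. At most $D$ steps are not quiet, and the quiet steps form at most $D+1$ maximal intervals.

Fix such an interval, and let $A_S$ be the set of normal agents that hold $S$ during it. Suppose that $j\in A_S$ and that $l\in S$ is a normal neighbor of $j$. Since $j$ has not dropped $S$, agent $l$ has sent the same final set as $j$ in every step up to the end of the interval. Therefore $l\in A_S$, and $P_l^S=P_j^S$ and $Q_l^S=Q_j^S$ throughout the interval.

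A \emph{group} is a pair $(S,\Gamma)$, where $\Gamma$ is a weakly connected component of the subgraph induced by $A_S$. There are at most $D$ groups. The previous paragraph gives two facts.
\begin{itemize}[leftmargin=.2in]
\item The members of $\Gamma$ have a common queue $Q$ for $S$. In each step they also have a common final set $P$, which contains every $j\in\Gamma$ with $y_j=1$.
\item The set $\Gamma$ is closed. A normal neighbor of $j\in\Gamma$ that lies in $S$ lies in $\Gamma$. So the normal neighbors of $j$ outside $\Gamma$ belong to $\cN_j'\setminus S$, which has at most $f$ elements.
\end{itemize}

\emph{Drift.} Let $x^*$ attain $\LP(w)$, and write $y(\Gamma)$ and $x^*(\Gamma)$ for sums over $\Gamma$. In a step of the interval, the queue of a group moves from $Q$ to $Q'\le\max\{0,Q+1-y(\Gamma)\}$. Since $|1-y(\Gamma)|\le m$ and $x^*(\Gamma)\ge1$,
\[
Q\big(y(\Gamma)-x^*(\Gamma)\big)\le Q\big(y(\Gamma)-1\big)\le\tfrac12\big(Q^2-Q'^2+m^2\big).
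\]
The choice of $y_j$ and the bounds $0\le x_j^*\le1$ give $(p_j-Bw_j)(y_j-x_j^*)\ge0$. Also, $p_j$ is the sum of the queues of the groups containing $j$. Therefore
\[
B\sum_{j\in\cH}w_j(y_j-x_j^*)\le\sum_{j\in\cH}p_j(y_j-x_j^*)
=\sum_{\text{groups}}Q\big(y(\Gamma)-x^*(\Gamma)\big)
\le\frac12\sum_{\text{groups}}\big(Q^2-Q'^2+m^2\big).
\]
The squares telescope within each interval. In a step that is not quiet, the left side is at most $m\bar Q$. Summing over all steps and dividing by $BJ$ gives
\[
\frac1J\sum_{\text{steps}}\sum_{j\in\cH}w_jy_j-\LP(w)\le\frac{(D+1)D\bar Q^2/2+JDm^2/2+Dm\bar Q}{BJ}=O(r^42^{-r/4}),
\]
because $D=O(r2^{r/8})$. Finally, $J/(J-\bar Q)=1+O(r2^{-r/2})$ and $\LP(w)\le mr$, which yields the claim.
\end{proof}

\begin{lemma}\label{le:census}
The Census Rule is sound, also on time-varying graphs. On a fixed graph, if $\Phi=\cH$ and $r\ge\log_2N$, then $x_i\le1/s_i+2(\log_2N)/r$ for all $i\in\cH$.
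\end{lemma}

\begin{proof}
Let $\Phi\neq\emptyset$ and $|\Phi|<\ell\le r$. Some tuple of length $\ell-1$ lists all of $\Phi\cap[m_\ell]$. In its trial no normal agent starts on. None turns on either, since the first to do so would need $f+1$ Byzantine neighbors. Thus $\ell_i\le|\Phi|$ for all $i\in\Phi$, and $\sum_{i\in\Phi}1/\ell_i\ge1$.

Now let $\Phi=\cH$ and $\ell=\min\{s_i,\lfloor r/\log_2N\rfloor\}$. It suffices to show $\ell_i\ge\ell$, and we may assume $\ell\ge2$. We have $\ell\le r$ and $N\le m_\ell$, so at most $\ell-1$ normal agents start a trial of order $\ell$ off. As long as $i$ is off, the set of normal agents that are off contains $i$ and has fewer than $s_i$ members. It is therefore not closed, and one of its members turns on in the next round. Hence $i$ is on after at most $\ell-1$ rounds.
\end{proof}

We next collect standard properties of $K$.

\begin{lemma}\label{le:K}
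Let $\nu$ be a law on $[0,1]$ with mean $\mu<1$, let $\hat\nu(n)$ be the empirical law of the first $n$ of a sequence of independent samples from $\nu$, and let $0\le\theta\le\theta'<1$.
\begin{enumerate}[label=(\alph*)]
\item $0\le K(\nu,\theta)\le\log\frac1{1-\theta}$ and $0\le K(\nu,\theta')-K(\nu,\theta)\le\log\frac{1-\theta}{1-\theta'}$. These bounds also hold if $\mu=1$.
\item If $\theta>\mu$, then $K(\nu,\theta)\ge2(\theta-\mu)^2$.
\item $K(\hat\nu(n),\theta)\to K(\nu,\theta)$ almost surely.
\item $\Prob\big(nK(\hat\nu(n),\mu)-\log(n+1)\ge u\text{ for some }n\big)\le e^{-u}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use $g(0,\theta,x)=1$, $g(\lambda,\theta,x)\le\frac1{1-\theta}$, and $g(\lambda,\theta,x)\le g(\lambda,\theta',x)\le\frac{1-\theta}{1-\theta'}g(\lambda,\theta,x)$.

(b) Since $\log g$ is concave in $x$, its expectation under $\nu$ is at least its expectation under the Bernoulli law with mean $\mu$. For $\lambda=1-\mu/\theta$, the latter is the divergence between Bernoulli laws with means $\mu$ and $\theta$. Apply Pinsker's inequality.

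(c) For $\eta\in(0,1)$ we have $g((1-\eta)\lambda,\theta,x)\ge(1-\eta)g(\lambda,\theta,x)$. So restricting \eqref{eq:K} to $\lambda\le1-\eta$ changes it by at most $-\log(1-\eta)$, for every law. On this range $\log g$ is bounded and Lipschitz in $\lambda$, uniformly in $x$, so the strong law holds uniformly in $\lambda$. Let $\eta\to0$.

(d) The process $W_n=\int_0^1\prod_{l\le n}g(\lambda,\mu,X_l)\,d\lambda$ is a nonnegative martingale with mean $1$. Let $\lambda^*$ maximize the product. Put $h(\lambda)=\lambda/\lambda^*$ for $\lambda<\lambda^*$ and $h(\lambda)=(1-\lambda)/(1-\lambda^*)$ for $\lambda>\lambda^*$. Each factor is affine and nonnegative on $[0,1]$, so it is at least $h(\lambda)$ times its value at $\lambda^*$. Since $\int_0^1h^n=1/(n+1)$, we get $\log W_n\ge nK(\hat\nu(n),\mu)-\log(n+1)$. Ville's inequality $\Prob(\sup_nW_n\ge e^u)\le e^{-u}$ completes the proof.
\end{proof}

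The next two lemmas hold for any sound sharing rule and use no other property of the network.

\begin{lemma}\label{le:safe}
There is a random variable $Z$, determined by the reward sequences, such that
\[
\Prob(Z\ge b_r)\le\frac1{2r^28^{r+1}}\qquad(r\ge1),
\]
and no normal agent retires arm $1$ for epoch $r+1$ when $Z<b_r$. Moreover, for each $i\in\cH$ and suboptimal $k$, there is a random variable $Y_{i,k}\ge0$ with $\E Y_{i,k}\le\pi^2/3$ such that
\begin{equation}\label{eq:guard}
n_{i,k}(t)\le\frac{8\log t}{\Delta_k^2}+1+Y_{i,k}\qquad\text{for all }t\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $E_j(u)$ be the event that for some arm $a$ and some $n\ge1$,
\[
\bar X_{j,a}(n)-\sqrt{\frac{u+\log(Mn(n+1))}{2n}}>\mu_1\qquad\text{or}\qquad nK(\hat\nu_{j,1}(n),\mu_1)-\log(n+1)\ge u .
\]
This event decreases in $u$ and depends only on the reward sequences of $j$. By Hoeffding's inequality and Lemma~\ref{le:K}(d), its probability is at most $2e^{-u}$. Outside $E_j(u)$, we have $\theta_j(t,u)\le\mu_1$ for all $t$, and $j$ never rejects arm $1$ at level $u$.

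Put $Z_j=\sup\{z\ge0:E_j(z+\log(2j^2))\text{ occurs}\}$, with $\sup\emptyset=0$, and $Z=\sum_{j\in\cH}Z_j$. The $Z_j$ are independent and $\Prob(Z_j>z)\le e^{-z}/j^2$. Hence $\E e^{rZ_j/(r+1)}\le1+r/j^2$. Since
\[
\sum_{j\ge1}\log(1+r/j^2)\le\int_0^\infty\log(1+r/x^2)\,dx=\pi\sqrt r,
\]
Markov's inequality gives the bound on $\Prob(Z\ge b_r)$.

If $u_{j,1}$ increases in epoch $q$, then $j$ is funded, so it rejects arm $1$ at level $u_{j,1}(q-1)+5\ge u_{j,1}(q)$. Thus $u_{j,1}(r)-u_{j,1}(0)\le Z_j$ for all $r$. By soundness \eqref{eq:sound}, every normal agent $i$ has
\[
z_{i,1}(r)\le\sum_{q\le r}\gamma_q\sum_{j\in\cH}x_{j,1}(q)=\sum_{j\in\cH}\big(u_{j,1}(r)-u_{j,1}(0)\big)\le Z .
\]
This proves the statement about retirement.

Let $Y_{i,k}$ count the rounds $t$ in which arm $1$ is not awake for $i$, or in which some $n\le t$ satisfies
\[
\bar X_{i,1}(n)\le\mu_1-\sqrt{2\log t/n}\qquad\text{or}\qquad\bar X_{i,k}(n)\ge\mu_k+\sqrt{2\log t/n}.
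\]
Then $\E Y_{i,k}\le\sum_{r\ge1}\frac1{2r^2}+1+\sum_{t\ge2}2t^{-3}<\pi^2/3$. If $i$ pulls $k$ in any other round $t$, comparing the indices of arms $k$ and $1$ gives $\Delta_k<2\sqrt{2\log t/n_{i,k}(t-1)}$. That is, $n_{i,k}(t-1)<8\log t/\Delta_k^2$, and \eqref{eq:guard} follows.
\end{proof}

For the next two lemmas, fix a suboptimal arm $k$, write $\Delta=\Delta_k$, and fix $0<\eps\le\Delta/16$. Let $r_T$ be the epoch containing round $T$, and put
\begin{gather*}
\Lambda_r=(r-1)\log8,\qquad U_r=\Lambda_r+\log(2N^2)+5\sqrt r+10,\\
\tau_j(v)=\min\big\{n\ge1:nK(\hat\nu_{j,k}(n),\mu_1-\eps)-\log(n+1)\ge v\big\}.
\end{gather*}
Since shares are at most $1$, every target in epoch $r$ is at most $U_r$. For $r\ge2$, let $\cG_r$ be the event that $Z<b_{r-1}$ and
\[
|\bar X_{j,a}(n)-\mu_a|\le\tfrac18\sqrt{2\Lambda_r/n}\qquad\text{for all }j\in\cH,\text{ all arms }a\text{ and all }n\le t_r+1 .
\]
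Applying the maximal inequality on each block $2^q\le n<2^{q+1}$, $0\le q\le3r$, gives
\begin{equation}\label{eq:good}
\Prob(\cG_r^c)\le8^{-r}+2MN(3r+1)e^{-\Lambda_r/32}.
\end{equation}

\begin{lemma}\label{le:progress}
There is an absolute constant $C_0$ with the following property. Let $r_0\ge C_0\log(MN/\eps)$ be an integer, and suppose that $\cG_r$ occurs for all $r\ge r_0$. Then for every $j\in\cH$:
\begin{enumerate}[label=(\alph*)]
\item $\theta_j(t_r,U_{r+1})\ge\mu_1-\eps$ for all $r\ge r_0$;
\item $j$ rejects $k$ at level $v_{j,k}(r)$ at time $t_r$ for all $r\ge r_0$, and is funded for $k$ in all epochs $r>r_0$;
\item $n_{j,k}(T)\le\tau_j\big(v_{j,k}(r_T)\big)+O(r_0^2/\Delta^2)+Y_{j,k}$ for all $T\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $r\ge r_0$ and put $n_*=8^{r-1}/M$. If $C_0$ is large enough, then
\begin{gather}
\sqrt{\frac{2\log t_r}{n_*}}+\sqrt{\frac{U_{r+1}+\log(Mt_r(t_r+1))}{2n_*}}\le\frac\eps2,\label{eq:burn1}\\
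\tfrac98\Lambda_r-\log(\Lambda_r/\Delta^2+2)\ge U_r.\label{eq:burn2}
\end{gather}
Indeed, the square of the left side of \eqref{eq:burn1} is $O(Mr8^{-r})$, and \eqref{eq:burn2} asks that $\Lambda_r/8$ exceed a quantity that is $O(\sqrt r+\log(N/\eps))$.

(a) Agent $j$ pulls some arm $a$ at least $n_*$ times in epoch $r$. Let $t$ be the last round of the epoch in which it does so. Counting the initial pull, $n_*\le n_{j,a}(t-1)\le t_r$. On $\cG_r$, arm $1$ is awake in round $t$, and its index is at least $\mu_1$ because $\log t\ge\Lambda_r$. So the index of $a$ is at least $\mu_1$, and (a) follows from \eqref{eq:burn1}.

(b) By $\cG_r$ and \eqref{eq:burn1}, the index of $a$ in round $t$ is at most $\mu_1+\eps$. Suppose that $j$ does not reject $k$ at level $v_{j,k}(r)$ at time $t_r$. Then $k$ is awake throughout the epoch, so its index in round $t$ is also at most $\mu_1+\eps$. Hence
\[
\tfrac78\sqrt{2\Lambda_r/n_{j,k}(t-1)}\le\Delta+\eps\le\tfrac{17}{16}\Delta,
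\]
which forces $n_{j,k}(t-1)\ge n_0:=\lceil\Lambda_r/\Delta^2\rceil$. On $\cG_r$,
\[
\mu_1-\eps-\bar X_{j,k}(n_0)\ge\Big(\frac{15}{16}-\frac{\sqrt2}8\Big)\Delta\ge\frac34\Delta .
\]
Lemma~\ref{le:K}(b) now gives $n_0K(\hat\nu_{j,k}(n_0),\mu_1-\eps)\ge\frac98\Lambda_r$. By (a) and \eqref{eq:burn2}, $j$ rejects $k$ at level $U_r\ge v_{j,k}(r)$ at time $t_r$, a contradiction. The claim about funding follows from $v_{j,k}(r)\ge u_{j,k}(r)+5$.

(c) By (b), for $r>r_0$,
\[
z_{j,k}(r)\ge\sum_{q=r_0+1}^r\gamma_q\ge r\log8+4\sqrt r-4-5r_0,
\qquad\text{while}\qquad b_r=r\log8+\pi\sqrt r+O(\log(r+1)).
\]
Since $\pi<4$, there is $r_1=O(r_0^2)$, with $r_1>r_0$, such that $z_{j,k}(r)\ge b_r$ for all $r\ge r_1$. Consider a round $t\le T$ in an epoch $r>r_1$. Arm $k$ is retired and arm $1$ is not. By (a), $\theta_j(t-1,v_{j,k}(r))\ge\mu_1-\eps$. So $k$ is awake only if
\[
n_{j,k}(t-1)<\tau_j(v_{j,k}(r))\le\tau_j(v_{j,k}(r_T)).
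\]
Therefore $n_{j,k}(T)\le\max\{\tau_j(v_{j,k}(r_T)),n_{j,k}(t_{r_1})\}$, and \eqref{eq:guard} bounds the second term.
\end{proof}

\begin{lemma}\label{le:wald}
Put $K_j^\eps=K(\nu_{j,k},\mu_1-\eps)$. Then $K_j^\eps-\eps^2\ge\Delta^2$, and for every $v\ge0$,
\[
\E\,\tau_j(v)\le\frac{v+3\log(1/\eps)}{K_j^\eps-\eps^2}.
\]
Moreover, $\limsup_{v\to\infty}\tau_j(v)/v\le1/K_j^\eps$ almost surely.
\end{lemma}

\begin{proof}
The first and last claims follow from Lemma~\ref{le:K}(b) and (c), respectively. Let $\lambda^*$ attain $K_j^\eps$ in \eqref{eq:K}, and put $\xi_l=\log g(\lambda^*,\mu_1-\eps,X_{j,k}(l))-\eps^2$. These variables are i.i.d., have mean $K_j^\eps-\eps^2$, and are at most $\log(1/\eps)$. Since $\log(n+1)\le\eps^2n+2\log(1/\eps)$, the time $\tau_j(v)$ is at most the first $n$ for which $\xi_1+\dots+\xi_n\ge v+2\log(1/\eps)$. Up to and including that time, the sum is at most $v+3\log(1/\eps)$. Apply Wald's identity to truncations of that time and pass to the limit.
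\end{proof}

We turn to the theorems.

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
(a) Fix $k$, $S$, $\mu'\in(\mu_1,1)$ and $\delta>0$. For each $j\in S$, the characterization following \eqref{eq:K} provides a law $\nu_j'$ with mean above $\mu'$ and $\KL(\nu_{j,k},\nu_j')\le K(\nu_{j,k},\mu')+\delta$. Mixing it with $\nu_{j,k}$ does not increase the divergence, so we may take its mean to be exactly $\mu'$.

We build a second scenario on the same agents. Arm $k$ now has mean $\mu'$, with law $\nu_j'$ at each $j\in S$. The other laws at $S$ are unchanged, and agents outside $S$ have Bernoulli rewards with the same means as those in $S$. The graph retains only the arcs of $\G$ that have both ends in $\cH$ and at least one end in $S$. The Byzantine set is $\cH\setminus S$, and the agents of $\cF$ are normal and isolated. Members of $S$ have at most $f$ Byzantine neighbors because $S$ is closed, and all other agents have none. So the scenario is admissible.

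Its Byzantine agents jointly simulate their behavior in the first scenario. They draw fictitious rewards from their original laws, simulate the deleted arcs between them, and run the algorithm.

Let $\Prob$ and $\Prob'$ be the laws, in the two scenarios, of all actions, rewards and messages of the agents in $\cH$ up to time $T$, whether real or simulated. The conditional laws of these variables differ only when a member of $S$ draws a reward from arm $k$. By the chain rule,
\[
\KL(\Prob,\Prob')=\sum_{j\in S}\E\, n_{j,k}(T)\,\KL(\nu_{j,k},\nu_j').
\]
Choose $i\in S$ and let $A=\{n_{i,k}(T)>T/2\}$. Agent $i$ is normal in both scenarios. Arm $k$ is suboptimal in the first and uniquely optimal in the second. By consistency and Markov's inequality, $\Prob(A)+\Prob'(A^c)=o(T^{a-1})$ for all $a>0$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{lattimore} states that $\Prob(A)+\Prob'(A^c)\ge\frac12e^{-\KL(\Prob,\Prob')}$. Letting $a$ and $\delta$ tend to $0$, we obtain
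\begin{equation}\label{eq:muprime}
\liminf_{T\to\infty}\frac1{\log T}\sum_{j\in S}K(\nu_{j,k},\mu')\,\E\, n_{j,k}(T)\ge1 .
\end{equation}
By Lemma~\ref{le:K}(a), $K(\nu_{j,k},\mu')/K_{j,k}\to1$ as $\mu'\downarrow\mu_1$. This proves \eqref{eq:lower}.

There are finitely many closed sets. So for each $\eta\in(0,1)$ and all large $T$, the vector with entries $\min\{1,K_{j,k}\E n_{j,k}(T)/((1-\eta)\log T)\}$ is feasible for the covering program. Hence $\sum_{j\in\cH}\E n_{j,k}(T)\ge(1-\eta)L_k\log T$. Multiply by $\Delta_k$, sum over $k$, and let $\eta\to0$.

(b) Choose $\mu'>\mu_1$ so that $K(\nu_{j,k},\mu')\le K_{j,k}/(1-\eta)$ for all $j\in\cH$. In the first scenario, let each agent of $\cF$ run the algorithm as if it had no neighbors. It uses fictitious Bernoulli rewards, with mean $\mu'$ for arm $k$ and $\mu_a$ for each $a\ne k$. This strategy does not depend on $S$.

In the second scenario, retain also the arcs from $\cF$ to $\cH$. The agents of $\cF$ are then normal, have no neighbors, and behave exactly as in the first scenario. Members of $S$ have the same neighbor lists in both, and the agents of $\cH\setminus S$ use their original lists in the simulation. Including $\cF$ in the transcript, the derivation of \eqref{eq:muprime} is unchanged, and the claim follows.
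\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
Fix a suboptimal arm $k$. The Price Rule is sound by Lemma~\ref{le:price}. By \eqref{eq:good} and the Borel--Cantelli lemma, almost surely $\cG_r$ occurs for all large $r$. So, almost surely, Lemma~\ref{le:progress} applies for every rational $\eps\in(0,\Delta_k/16]$ with some finite $r_0$. We argue on a set of probability one until the last step.

We first show that the cost \eqref{eq:cost} used in epoch $r$ converges to $1/K_{j,k}$. Since $r\le U_r$, Lemma~\ref{le:progress}(a) gives $\liminf_r\theta_j(t_{r-1},r)\ge\mu_1$. The event $E_j(u)$ from Lemma~\ref{le:safe} fails for all large $u$, and then $\theta_j(t,u)\le\mu_1$ for all $t$. Hence $\theta_j(t_{r-1},r)\to\mu_1$. By Lemmas~\ref{le:progress}(b) and~\ref{le:K}(a), for large $r$,
\[
n_{j,k}(t_r)\log\frac1{1-\mu_1}\ge v_{j,k}(r)\ge\sqrt r ,
\]
so $n_{j,k}(t_r)\to\infty$. The convergence of the cost now follows from Lemma~\ref{le:K}(a) and (c).

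For large $r$, all normal agents are funded and $N\le\lceil r/8\rceil$. Lemma~\ref{le:price} and the continuity of $\LP$ give
\[
\limsup_{r\to\infty}\sum_{j\in\cH}\frac{x_{j,k}(r)}{K_{j,k}}\le L_k .
\]
Now $v_{j,k}(r_T)=\sum_{q<r_T}\gamma_qx_{j,k}(q)+o(\log T)$ and $\sum_{q<r_T}\gamma_q=(1+o(1))\log T$. Therefore
\[
\limsup_{T\to\infty}\frac1{\log T}\sum_{j\in\cH}\frac{v_{j,k}(r_T)}{K_{j,k}}\le L_k .
\]
The targets tend to infinity, so Lemmas~\ref{le:progress}(c) and~\ref{le:wald} yield
\[
\limsup_{T\to\infty}\frac1{\log T}\sum_{j\in\cH}n_{j,k}(T)\le L_k\max_{j\in\cH}\frac{K_{j,k}}{K_j^\eps}.
\]
As $\eps\to0$, the right side tends to $L_k$ by Lemma~\ref{le:K}(a).

Finally, by \eqref{eq:guard}, for $T\ge3$ the ratio $n_{j,k}(T)/\log T$ is at most the integrable variable $8/\Delta_k^2+1+Y_{j,k}$. The reverse Fatou lemma transfers the bound to expectations.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:agent}]
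Both rules are sound, so (a) follows by taking expectations in \eqref{eq:guard}.

For (b), fix a suboptimal arm $k$ with gap $\Delta$, and set
\[
\eps=\frac{(1-\mu_1)\Delta^2}{16\log T},\qquad r_0=\lceil C_1\log(MN/\eps)\rceil,\qquad \cG=\bigcap_{r\ge r_0}\cG_r .
\]
By \eqref{eq:good}, a large enough absolute constant $C_1\ge C_0$ gives $r_0\ge\log_2N$ and $\Prob(\cG^c)\le\eps\le1/\log T$. By \eqref{eq:guard}, $\E[n_{i,k}(T)\mathbf 1_{\cG^c}]=O(1/\Delta^2)$.

On $\cG$, all normal agents are funded in the epochs after $r_0$. By Lemma~\ref{le:census},
\begin{align*}
v_{i,k}(r_T)&\le\log(2N^2)+5r_0+\sum_{q<r_T}\gamma_q\Big(\frac1{s_i}+\frac{2\log_2N}q\Big)+10+\sqrt{r_T}\\
&\le\frac{\log T}{s_i}+O\big(\sqrt{\log T}+r_0^2\big).
\end{align*}
Here we used $(r_T-1)\log8\le\log T$ and $\log N\cdot\log(r_T+1)\le\log^2N+\log^2(r_T+1)$. The last bound on the target is deterministic, and $\tau_i$ is nondecreasing. Lemmas~\ref{le:progress}(c) and~\ref{le:wald} therefore give
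\[
\E\, n_{i,k}(T)\le\frac{\log T}{s_i(K_i^\eps-\eps^2)}+O\bigg(\frac{\sqrt{\log T}+r_0^2}{\Delta^2}\bigg).
\]
By Lemma~\ref{le:K}(a) and $K_{i,k}\ge2\Delta^2$,
\[
K_i^\eps-\eps^2\ge K_{i,k}-\frac\eps{1-\mu_1}-\eps^2\ge K_{i,k}\Big(1-\frac1{16\log T}\Big).
\]
So the first term is at most $\log T/(s_iK_{i,k})+O(1/\Delta^2)$. Also, $r_0^2=O\big(\log^2\frac{MN}{(1-\mu_1)\Delta}+\sqrt{\log T}\big)$. Multiplying by $\Delta$ and summing over arms proves \eqref{eq:finite}. For the Price Rule, use $x_{i,k}(q)\le1$ in place of Lemma~\ref{le:census}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:network}]
(a) If $i\in\cH$ has at least $f+1$ normal neighbors, then $s_i\ge2$, and \eqref{eq:feasible} gives the strict inequality. If there is no such agent, every singleton in $\cH$ is closed, so $c^\star=\sum_ic_i$.

(b) The inequality follows from \eqref{eq:degree} and \eqref{eq:feasible}. Consider the complete graph on $d+1$ agents, $f$ of them Byzantine, with common reward laws. Example~\ref{ex:complete} gives $c^\star=\sum_ic_i/(d+1-2f)$ for every $d\ge2f$, which proves both remaining claims.

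(c) The upper bound is Theorem~\ref{thm:agent}(b). For the lower bound, let $S$ be a smallest closed set. Multiply \eqref{eq:lower} by $\Delta_k/K_{j,k}$, which does not depend on $j$, and sum over $k$. This gives $\liminf_T\sum_{j\in S}R_j(T)/\log T\ge c$, and $|S|=\min_is_i$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:random}]
The Census Rule remains sound, so Lemmas~\ref{le:safe} and~\ref{le:progress} still hold, and so does Theorem~\ref{thm:agent}(a). Only the bound on the share in Lemma~\ref{le:census} needs a substitute.

Suppose that all normal agents are funded in an epoch $r\ge\log_2N$, which is decided before the epoch begins. Let $\ell=\min\{s,\lfloor r/\log_2N\rfloor\}$, and assume $\ell\ge2$, since otherwise $\ell_i\ge\ell$ holds trivially. In a trial of order $\ell$, fewer than $\ell\le r$ normal agents start off. In each round that begins with $i$ off, some normal agent turns on with conditional probability at least $p$.

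The trial contains $r$ disjoint blocks of $\lfloor2^r/r\rfloor$ rounds. If $i$ ends off, then in some block $i$ is off and no normal agent turns on. There are at most $2^r$ trials of order $\ell$. So the conditional probability that $\ell_i<\ell$ is at most $r2^r(1-p)^{\lfloor2^r/r\rfloor}$.

Take $r_0=\lceil C_1\log(MN/(p\eps))\rceil$ with $C_1$ a large absolute constant. Then these probabilities sum to at most $\eps$ over $r\ge r_0$. Add the corresponding failure events to $\cG^c$ in the proof of Theorem~\ref{thm:agent}(b). The rest of that proof applies with $s$ in place of $s_i$.
\end{proof}

\end{document}
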